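# A Pointwise Proof of the Bounds Behind Stochastic Spectral Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Spectral Descent trains Restricted Boltzmann Machines (RBMs) by minimizing quadratic upper bounds on the cost function. These bounds rest on a theorem of Carlson, Cevher and Carin: log-sum-exp exceeds its linearization by at most half the squared $\ell_\infty$ norm of the step. The usual proof bounds the Hessian along a segment and applies Taylor's theorem. We show that it suffices to average one scalar inequality, which is due to Delyon and is proved here from the sign of $x^3$. This gives the optimal constant for all weights, dimensions and steps, and the spectral-norm bound follows at once. We also correct the constants in the published bias bounds.

## 1 Introduction

Gradients of the RBM likelihood are expensive to estimate, so it pays to choose each step well. Stochastic Spectral Descent [Carlson et al., 2015] derives its steps from upper bounds in the $\ell_\infty$ and spectral norms. The main theorem of that work, its Theorem 1, is a bound on log-sum-exp that depends on neither the weights nor the dimension. The spectral-norm bound is an application of it.

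The shortest proof we know in the literature computes the Hessian, recognizes its quadratic form as a variance, bounds that variance at every point between the old and new arguments, and applies Taylor's theorem with remainder. A more direct approach is to bound each exponential separately and add the results. The familiar versions of this approach lose the constant $1/2$, and some also restrict the size of the step. *This paper shows that the direct approach proves the full theorem.*

The argument runs as follows. For $|x|\le r$, an inequality of [Delyon, 2009] gives $e^{x-r^2/6}\le 1+x+r^2/3$. The right side is affine in $x$, so averaging it produces exactly the gradient term. After taking logarithms, the error is at most $r^2/6+r^2/3=r^2/2$. The scalar inequality is proved in place, and no proof below relies on a cited result.

## 2 Preliminaries and Model Definitions

### 2.1 Notation

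We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\mathbf U\|_{S_\infty}$ for the largest singular value of $\mathbf U$. For matrices, $\langle\mathbf A,\mathbf B\rangle=\mathrm{tr}(\mathbf A^T\mathbf B)$. Given nonnegative weights $\omega_1,\dots,\omega_n$, not all zero, put

$$lse_{\boldsymbol\omega}(\boldsymbol u)=\log\sum_{j=1}^n\omega_je^{u_j},\qquad p_j=\frac{\omega_je^{u_j}}{\sum_i\omega_ie^{u_i}}.$$

Then $\boldsymbol p$ is a probability vector, and

$$\nabla lse_{\boldsymbol\omega}(\boldsymbol u)=\boldsymbol p,\qquad lse_{\boldsymbol\omega}(\boldsymbol u+\boldsymbol d)-lse_{\boldsymbol\omega}(\boldsymbol u)=\log\sum_jp_je^{d_j}.\tag{1}$$

### 2.2 Restricted Boltzmann Machines

An RBM has visible units $\boldsymbol v\in\{0,1\}^M$, hidden units $\boldsymbol h\in\{0,1\}^J$ and parameters $\boldsymbol\theta=\{\boldsymbol b,\boldsymbol c,\mathbf W\}$. The state $(\boldsymbol v,\boldsymbol h)$ has probability proportional to $\exp u_{\boldsymbol v,\boldsymbol h}(\boldsymbol\theta)$, where

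$$u_{\boldsymbol v,\boldsymbol h}(\boldsymbol\theta)=\boldsymbol v^T\boldsymbol c+\boldsymbol h^T\boldsymbol b+\boldsymbol v^T\mathbf W\boldsymbol h .$$

The mean negative log-likelihood of data $\boldsymbol v_1,\dots,\boldsymbol v_N$ is $F=f-g$, with

$$f(\boldsymbol\theta)=\log\sum_{\boldsymbol v,\boldsymbol h}e^{u_{\boldsymbol v,\boldsymbol h}(\boldsymbol\theta)},\qquad g(\boldsymbol\theta)=\frac1N\sum_{i=1}^N\log\sum_{\boldsymbol h}e^{u_{\boldsymbol v_i,\boldsymbol h}(\boldsymbol\theta)}.$$

Thus $f$ is $lse_{\boldsymbol 1}$ composed with the linear map $\boldsymbol\theta\mapsto\boldsymbol u(\boldsymbol\theta)$. A parameter step $\boldsymbol\Delta$ moves the argument of $lse_{\boldsymbol 1}$ by $\boldsymbol d=\boldsymbol u(\boldsymbol\Delta)$, and the chain rule gives

$$\langle\nabla f(\boldsymbol\theta),\boldsymbol\Delta\rangle=\langle\nabla lse_{\boldsymbol 1}(\boldsymbol u(\boldsymbol\theta)),\boldsymbol d\rangle.\tag{2}$$

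## 3 Bounds for Learning Restricted Boltzmann Machines

The theorems are numbered as in [Carlson et al., 2015]. Theorems 1 and 3 are the results stated there. Theorem 2 has corrected constants.

### 3.1 Upper bounds on the log partition function

**Theorem 1.** *For all weights $\boldsymbol\omega$ as above and all $\boldsymbol u,\boldsymbol d\in\mathbb R^n$,*

$$lse_{\boldsymbol\omega}(\boldsymbol u+\boldsymbol d)\le lse_{\boldsymbol\omega}(\boldsymbol u)+\langle\nabla lse_{\boldsymbol\omega}(\boldsymbol u),\boldsymbol d\rangle+\tfrac12\|\boldsymbol d\|_\infty^2 .$$

*Proof.* The function $(1+x+x^2/3)\,e^{x^2/6-x}$ has derivative

$$\Big[1+\tfrac{2x}3+\big(\tfrac x3-1\big)\big(1+x+\tfrac{x^2}3\big)\Big]e^{x^2/6-x}=\tfrac{x^3}{9}\,e^{x^2/6-x},$$

so its minimum is its value $1$ at $x=0$. That is,

$$e^{x-x^2/6}\le 1+x+x^2/3\qquad\text{for all }x\in\mathbb R.\tag{3}$$

Let $r=\|\boldsymbol d\|_\infty$. Since $d_j^2\le r^2$, (3) gives $e^{d_j-r^2/6}\le1+d_j+r^2/3$. Average with the weights $p_j$ and use $1+y\le e^y$:

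$$\sum_jp_je^{d_j}\le e^{r^2/6}\big(1+\langle\boldsymbol p,\boldsymbol d\rangle+r^2/3\big)\le e^{\langle\boldsymbol p,\boldsymbol d\rangle+r^2/2}.$$

Take logarithms and apply (1). □

The gap between $lse_{\boldsymbol\omega}$ and its linearization is $\log\sum_jp_je^{d_j}-\langle\boldsymbol p,\boldsymbol d\rangle$. It does not change when a constant is added to every $d_j$. If the $d_j$ lie in an interval of length $L$, subtracting its midpoint therefore gives

$$\log\sum_jp_je^{d_j}-\langle\boldsymbol p,\boldsymbol d\rangle\le L^2/8.\tag{4}$$

This is Hoeffding's lemma for finite distributions, with its sharp constant. It controls the bias terms.

**Theorem 2.** *For all $\boldsymbol\theta=\{\boldsymbol b,\boldsymbol c,\mathbf W\}$, $\boldsymbol\beta\in\mathbb R^J$ and $\boldsymbol\gamma\in\mathbb R^M$,*

$$\begin{aligned}
f(\{\boldsymbol b+\boldsymbol\beta,\boldsymbol c,\mathbf W\})&\le f(\boldsymbol\theta)+\langle\nabla_{\boldsymbol b}f(\boldsymbol\theta),\boldsymbol\beta\rangle+\tfrac{J^2}8\|\boldsymbol\beta\|_\infty^2,\\
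f(\{\boldsymbol b,\boldsymbol c+\boldsymbol\gamma,\mathbf W\})&\le f(\boldsymbol\theta)+\langle\nabla_{\boldsymbol c}f(\boldsymbol\theta),\boldsymbol\gamma\rangle+\tfrac{M^2}8\|\boldsymbol\gamma\|_\infty^2 .
\end{aligned}$$

*Neither constant can be decreased.*

*Proof.* The proof is in Supplemental Section A. □

The constants printed in [Carlson et al., 2015] are $J/2$ and $M/2$. By Theorem 2, the first is valid exactly when $J\le4$, and the second exactly when $M\le4$. The spectral-norm bound holds as published.

**Theorem 3.** *For all $\boldsymbol\theta=\{\boldsymbol b,\boldsymbol c,\mathbf W\}$ and $\mathbf U\in\mathbb R^{M\times J}$,*

$$f(\{\boldsymbol b,\boldsymbol c,\mathbf W+\mathbf U\})\le f(\boldsymbol\theta)+\langle\nabla_{\mathbf W}f(\boldsymbol\theta),\mathbf U\rangle+\tfrac{MJ}2\|\mathbf U\|_{S_\infty}^2 .$$

*Proof.* Apply Theorem 1 and (2) with $d_{\boldsymbol v,\boldsymbol h}=\boldsymbol v^T\mathbf U\boldsymbol h$, noting that

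$$|\boldsymbol v^T\mathbf U\boldsymbol h|\le\|\boldsymbol v\|_2\|\mathbf U\|_{S_\infty}\|\boldsymbol h\|_2\le\sqrt{MJ}\,\|\mathbf U\|_{S_\infty}.\qquad\square$$

### 3.2 Majorization bounds on the objective

By Jensen's inequality, $\log\sum_jp_je^{d_j}\ge\langle\boldsymbol p,\boldsymbol d\rangle$. Applying this to each summand of $g$ gives $g(\boldsymbol\theta+\boldsymbol\Delta)\ge g(\boldsymbol\theta)+\langle\nabla g(\boldsymbol\theta),\boldsymbol\Delta\rangle$. The inequalities of Theorems 2 and 3 therefore hold with $F$ in place of $f$. In particular,

$$F(\{\boldsymbol b,\boldsymbol c,\mathbf W+\mathbf U\})\le F(\boldsymbol\theta)+\langle\nabla_{\mathbf W}F(\boldsymbol\theta),\mathbf U\rangle+\tfrac{MJ}2\|\mathbf U\|_{S_\infty}^2,$$

which is the surrogate from which the spectral update is derived.

### 3.3 Discussion of potential issues

**Origin of the coefficients.** The numbers $1/6$ and $1/3$ need not be guessed. The averaging step calls for an inequality $e^{x-ax^2}\le1+x+(\frac12-a)x^2$. Near zero, the left side minus the right side is $(\frac16-a)x^3+O(x^4)$. This changes sign unless $a=1/6$, so (3) is the only candidate.

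**Loss from bounding each term separately.** Nothing is lost in the constant. For $\boldsymbol p=(\frac12,\frac12)$ and $\boldsymbol d=(r,-r)$, the gap is $\log\cosh r=r^2/2+O(r^4)$. The proof even gives more than Theorem 1. Keeping $d_j^2$ on the right side of (3) yields

$$\log\sum_jp_je^{d_j}-\langle\boldsymbol p,\boldsymbol d\rangle\le\frac16\|\boldsymbol d\|_\infty^2+\frac13\sum_jp_jd_j^2.\tag{5}$$

## 4 Related Work

Theorem 1 is equivalent to (4), so proofs of Hoeffding's lemma belong in the comparison. The original one [Hoeffding, 1963] reduces to a two-point distribution by convexity, changes variables, differentiates twice and applies Taylor's theorem. In optimization, the bound also follows from strong convexity of negative entropy in $\ell_1$ together with conjugate duality [Nesterov, 2005]. The proofs of [Carlson et al., 2015] are in a supplement that we have not consulted.

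Our benchmark is the variance proof, found in [Rigollet and Hütter, 2023, Lemma 1.8] and, for log-sum-exp, in [Zhang et al., 2026, Appendix B.2]. In one-variable form, it introduces $\psi(t)=\log\sum_jp_je^{td_j}$ and the tilted distributions $p_j(t)\propto p_je^{td_j}$. It shows that $\psi''(t)$ is the variance of $\boldsymbol d$ under $\boldsymbol p(t)$, bounds this for all $t\in[0,1]$, and recovers $\psi(1)$ from Taylor's theorem.

That proof is also short on the page, and the simplification here lies in what the argument needs. The interpolation, the tilted distributions, the second derivative, the variance identity and the Taylor remainder all disappear. In their place are the first derivative of one explicit function with no parameters, and $1+y\le e^y$. The distribution $\boldsymbol p$ enters only through a single average.

Other termwise arguments are well known, but they give less. Averaging $e^x\le1+x+(e-2)x^2$, as in the analysis of exponential weights [Pacchiano et al., 2018, Lemma 49], requires $d_j\le1$ and gives the constant $e-2$. Bounding the exponential by a chord and using $\cosh r\le e^{r^2/2}$ [Aspnes, 2020, Lemma 5.3.1] requires $\langle\boldsymbol p,\boldsymbol d\rangle=0$. Centering $\boldsymbol d$ can nearly double its norm, so that route gives the constant $2$ in general.

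The closest work concerns martingales. Inequality (3) is from [Delyon, 2009, Proposition 12]. It is extended in [Bercu and Touati, 2019, Appendix A], and our verification of (3) is essentially theirs, without the logarithm. They also average the inequality and apply $1+y\le e^y$, for centered increments, to build exponential supermartingales. These ideas are not ours. Our contribution is to apply (3) to the *uncentered* step. Its linear term then supplies the gradient, and its two quadratic terms add up to the sharp constant. We have not seen Theorem 1 or the sharp Hoeffding lemma derived in this way.

## 5 Discussion

The log-sum-exp bound behind Stochastic Spectral Descent follows, with its optimal constant, from averaging one scalar inequality. The spectral-norm bound then needs only Cauchy–Schwarz. The correction to the bias constants concerns worst-case guarantees and does not bear on the experiments of [Carlson et al., 2015]. The second moment in (5) is taken under the current model, so it could be estimated from the samples already drawn for the gradient. We have not tested whether this leads to better step sizes.

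## Supplemental Section A: Proof of Theorem 2

Exchanging the two layers exchanges the two claims, so it suffices to treat $\boldsymbol b$.

*Upper bound.* The numbers $d_{\boldsymbol v,\boldsymbol h}=\boldsymbol h^T\boldsymbol\beta$ lie between $\sum_j\min(\beta_j,0)$ and $\sum_j\max(\beta_j,0)$. This interval has length $\|\boldsymbol\beta\|_1\le J\|\boldsymbol\beta\|_\infty$. Apply (4), together with (1) and (2).

*Optimality.* For $\lambda>0$, set $c_1=-J\lambda$, and set $b_j=-\lambda$ and $W_{1j}=2\lambda$ for every $j$. Set all other parameters to zero. With $s=\sum_jh_j$,

$$u_{\boldsymbol v,\boldsymbol h}=\begin{cases}-\lambda s,&v_1=0,\\-\lambda(J-s),&v_1=1.\end{cases}$$

As $\lambda\to\infty$, the law of $s$ under the model tends to the uniform law on $\{0,J\}$. For $\boldsymbol\beta=t\boldsymbol 1$, the gap between $f$ and its linearization therefore satisfies

$$\log\mathbb E[e^{ts}]-t\,\mathbb E[s]\;\longrightarrow\;\log\frac{1+e^{Jt}}2-\frac{Jt}2=\log\cosh\frac{Jt}2 .$$

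If the gap is at most $C\|\boldsymbol\beta\|_\infty^2$ for all parameters and steps, then $\log\cosh(Jt/2)\le Ct^2$ for all $t$. Dividing by $t^2$ and letting $t\to0$ gives $C\ge J^2/8$. □
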